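\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bE}{\mathbf{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{The optimal modulus of continuity for scalar mixed generalized Dynkin
game/control problems with Yamada--Watanabe volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the mixed generalized Dynkin game/stochastic control problem of Dumitrescu, Quenez and Sulem, with a real-valued state and a compact control set. For Lipschitz data its value function is Lipschitz in the state. We allow the volatility to have any concave modulus of continuity $\rho$ satisfying the Yamada--Watanabe condition, and keep the other data Lipschitz. For every such $\rho$ we determine the optimal spatial modulus of the value function, up to multiplicative constants which do not depend on $\rho$. For H\"older volatilities of any order in $[1/2,1)$ it is $r\exp(K\sqrt{2T\log(1/r)})$, where $T$ is the horizon and $K$ is the Lipschitz constant of the driver in $z$. Conversely, every function on $[0,1]$ which has the optimal modulus associated with some $K'<K$ is the value function, at time $0$, of a problem with controlled jumps. Thus the value function remains Lipschitz if $K=0$, while for each $K>0$ and each $\rho$ weaker than Lipschitz it can be nowhere differentiable on an interval. The strong dynamic programming principle holds in all these cases.
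\end{abstract}

\section{Introduction}

We study the regularity of the value of the following game, introduced by Dumitrescu, Quenez and Sulem \cite{DQS}. Player $A$ chooses a stopping time $\tau_1$ and a control $\alpha$, which drives the real-valued process
$$dX_s=b(X_s,\alpha_s)ds+\sigma(X_s,\alpha_s)dW_s+\int_{\bE}\beta(X_{s^-},\alpha_s,e)\tilde N(ds,de),\qquad X_0=x.$$
Player $B$ answers with a stopping time $\tau_2$, and pays to $A$ the amount
\begin{equation}\label{payoff}
I(\tau_1,\tau_2):=h_1(\tau_1,X_{\tau_1}){\bf 1}_{\tau_1\le\tau_2,\,\tau_1<T}+h_2(\tau_2,X_{\tau_2}){\bf 1}_{\tau_2<\tau_1}+g(X_T){\bf 1}_{\tau_1=\tau_2=T}.
\end{equation}
The payment is evaluated by the nonlinear expectation $\mathcal E^\alpha$ of a BSDE with driver $f(\alpha_s,s,X_s,y,z,k)$. The value is
$$u(0,x)=\sup_{\alpha,\tau_1}\ \inf_{\tau_2}\ \mathcal E^\alpha_{0,\tau_1\wedge\tau_2}[I(\tau_1,\tau_2)].$$

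When all the data are Lipschitz, the proof of Lemma 4.5 in \cite{DQS} shows that $u$ is Lipschitz in $x$. This estimate is the starting point, in that paper, for the continuity of $u$ in time and for the strong dynamic programming principle. Since the state is scalar, one may suspect that the Lipschitz condition on $\sigma$ is unnecessary. Indeed, suppose that $\sigma$ has a modulus of continuity $\rho$ with $\int_{0}\rho^{-2}=\infty$. The argument of Yamada and Watanabe \cite{YW} gives $\E|X_\theta-X'_\theta|\le C|x-x'|$ at all stopping times $\theta$, so the value of the game under the ordinary expectation is still Lipschitz.

We determine what becomes of this estimate under $\mathcal E^\alpha$. A driver with Lipschitz constant $K$ in $z$ acts as an additional drift of size $K|\sigma|$. This drift is as rough as $\sigma$, and it competes with a noise which is allowed to vanish. The outcome is given by an explicit formula. For a concave modulus $\rho$ and $R>0$, set
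\begin{equation}\label{rhoR}
\rho_R(x):=\min\Big(\rho(x),\,\frac{2\rho(R)}{R}\,x\Big),\qquad x\ge0.
\end{equation}
For $T,r>0$, define $R=R(T,r)>r$, and then $\Lambda(T,r)$ and $\omega_K(T,r)$, by
\begin{equation}\label{Lambda}
\int_r^R\frac{2x\,dx}{\rho_R(x)^2}=T,\qquad
\Lambda(T,r):=\int_r^R\frac{2\,dx}{\rho_R(x)},\qquad
\omega_K(T,r):=r\,e^{K\Lambda(T,r)}.
\end{equation}
Assume that $\int_0\rho^{-2}=\infty$, that the control set is compact, and that the data other than $\sigma$ satisfy the Lipschitz assumptions of \cite{DQS}. We prove three statements.
\begin{enumerate}
\item One has $|u(0,x)-u(0,x')|\le C_*\,\omega_K(T,|x-x'|)$ (Theorem \ref{upper}).
\item For each $\rho$, $K$ and $T$, there is a problem for which $u(0,r)-u(0,0)\ge c_*\,\omega_K(T,r)$ for all $r\in(0,1]$ (Theorem \ref{lower}). Neither $C_*$ nor $c_*$ depends on $\rho$.
\item If $K'<K$, every function on $[0,1]$ whose increments are $O(\omega_{K'}(T,\cdot))$ is the restriction of $u(0,\cdot)$ for some problem with parameters $\rho$ and $K$ (Theorem \ref{universal}).
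\end{enumerate}

For $\rho(r)=r^\gamma$ with $1/2\le\gamma<1$, the optimal modulus is of order
\begin{equation}\label{holder}
r\exp\big(K\sqrt{2T\log(1/r)}\,\big),
\end{equation}
whatever the value of $\gamma$. For $\rho(r)=r\log^p(1/r)$ there is a change of regime at $p=1/2$ (Proposition \ref{asymp}). The third statement shows that the loss of regularity is not confined to exceptional points. If $K>0$ and $\rho(r)/r\to\infty$ as $r\to0$, however slowly, the value function can be nowhere differentiable on $[0,1]$ (Corollary \ref{nowhere}). Hence the Lipschitz estimate of \cite{DQS} does not extend to any weaker modulus for $\sigma$. Its two consequences, continuity in time and the strong dynamic programming principle, do extend (Theorem \ref{dpp}). We do not know whether the third statement holds with $K'=K$.

Section \ref{sec2} sets out the model, and Section \ref{sec3} studies the exponent $\Lambda$. The upper and lower bounds are proved in Section \ref{sec4}. Section \ref{sec5} describes the class of value functions, and Section \ref{sec6} deals with dynamic programming. The properties of the state equation that we need are proved in the Appendix.

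\paragraph{Related literature on value functions and non-Lipschitz coefficients.}
Generalized Dynkin games and their link with doubly reflected BSDEs are due to \cite{DQS2}. Controlled doubly reflected BSDEs are studied, under Lipschitz assumptions, by Buckdahn--Li \cite{BL} and in \cite{DQS}. The Yamada--Watanabe method was recast in terms of local times by Le Gall \cite{LG}, and extended to equations with jumps by, among others, Fu--Li \cite{FL}. The modulus $r\sqrt{\log(1/r)}$ is familiar from the theory of stochastic flows; see Malliavin \cite{M} and Fang--Zhang \cite{FZ}. Non-Lipschitz value functions also occur in discounted problems with infinite horizon \cite{HP}, where they come from the long-time separation of trajectories.

The closest earlier results are \cite{YW} and the theory of BSDEs with terminal values in $L\exp(\mu\sqrt{2\log(1+L)})$, due to Hu--Tang \cite{HT} and Fan--Hu \cite{FH}. The exponential factor in \eqref{holder} has the same origin as theirs, namely the tail of a Girsanov density. An upper bound of the form \eqref{holder} can be anticipated by combining these works. To our knowledge, its optimality for value functions, the formula \eqref{Lambda} for general $\rho$, and the description of the class of value functions are new.

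Two of our tools are classical. Applying a test function to the distance between two solutions is the method of coupling \cite{CL}, or of doubling of variables \cite{IL,AC}. The parametrization in Lemma \ref{whitney} follows the idea of Whitney's example \cite{W}.

\paragraph{An interpretation in mathematical finance.}
In \cite{DQS}, $u$ is the largest price of a game option over a family of models. The Yamada--Watanabe class contains the square-root volatility and the volatilities $x^\gamma$, $1/2\le\gamma\le1$. The constant $K$ plays the role of a bound on the market price of risk. In this language, $\omega_K$ measures the worst possible sensitivity of the price to the initial value of the underlying factor. The delta is bounded if $K=0$, and need not exist if $K>0$.

\section{The mixed problem with a Yamada--Watanabe volatility}\label{sec2}

We work on the canonical space of \cite{DQS}. It carries a real Brownian motion $W$ and an independent Poisson random measure $N$ on $[0,T]\times\bE$, where $\bE=\R^n\setminus\{0\}$. The compensator of $N$ is $\nu(de)dt$, and $\tilde N$ is the compensated measure. Let $\mathbb F^t$ be the completed filtration generated by the increments of $W$ and $N$ after $t$. The control set $\bA$ is a nonempty compact subset of a Euclidean space. We write $\mathcal A^t_t$ for the set of $\bA$-valued $\mathbb F^t$-predictable processes, and $\mathcal T^t_t$ for the set of $\mathbb F^t$-stopping times with values in $[t,T]$.

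\begin{definition}
An \emph{admissible modulus} is a continuous, concave, nondecreasing function $\rho$ on $[0,\infty)$, positive on $(0,\infty)$, with $\rho(0)=0$ and $\int_0^1\rho(r)^{-2}dr=\infty$.
\end{definition}

The integral condition cannot be dropped. Without it, uniqueness fails for $dX=\rho(|X|)dW$, $X_0=0$ (see \cite[Section 5.5]{KS}), and the game is not defined. By concavity, $\rho$ is subadditive and $\rho(r)/r$ is nonincreasing. From now on, $\rho$ is an admissible modulus and $K\ge0$.

\begin{definition}\label{class}
A problem is \emph{of class $(\rho,K)$} if its data are Borel functions which satisfy the following conditions, for some constant $C$ and some nonnegative $\Psi\in L^1_\nu\cap L^2_\nu$.
\begin{itemize}
\item[(i)] $|\sigma(x,a)-\sigma(x',a)|\le\rho(|x-x'|)$, and $\sigma$ is Lipschitz in $a$, uniformly in $x$.
\item[(ii)] $b$ is $C$-Lipschitz. The function $\beta$ is bounded, $|\beta(x,a,e)|\le C\Psi(e)$, and $\beta(\cdot,\cdot,e)$ is $C\Psi(e)$-Lipschitz.
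\item[(iii)] $f(a,t,x,y,z,k)$ is $K$-Lipschitz in $z$ and $C$-Lipschitz in $(a,x,y,k)\in\bA\times\R^2\times L^2_\nu$, and $f(\cdot,\cdot,0,0,0,0)$ is bounded. Moreover
$$f(a,t,x,y,z,k')-f(a,t,x,y,z,k)\ge\langle\gamma,k'-k\rangle_\nu$$
for some measurable $\gamma=\gamma(a,t,x,y,z,k,k')\in L^2_\nu$ with $\gamma\ge-1$ and $|\gamma|\le\Psi$.
\item[(iv)] $g$, $h_1$, $h_2$ are continuous and $C$-Lipschitz in $x$, with $h_1\le h_2$ and $h_1(T,\cdot)\le g\le h_2(T,\cdot)$. One of $h_1,h_2$ is $\mathcal C^{1,2}$ with bounded derivatives.
\end{itemize}
\end{definition}

For linear $\rho$, these are the assumptions of the continuous case in \cite[Section 4.2]{DQS}, with $\bA$ compact.

For $\alpha\in\mathcal A^t_t$, the state equation started from $x$ at time $t$ has a unique solution $X^{\alpha,t,x}$ in the space $\mathcal S^2$ of adapted RCLL processes with square integrable supremum (Lemma \ref{sde}). Let $\theta\in\mathcal T^t_t$ and $\xi\in L^2(\mathcal F^t_\theta)$. We set $\mathcal E^{\alpha,t,x}_{t,\theta}[\xi]:=y_t$, where $(y,z,k)$ is the square integrable solution of
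\begin{equation}\label{bsde}
-dy_s=f(\alpha_s,s,X^{\alpha,t,x}_s,y_s,z_s,k_s)ds-z_sdW_s-\int_{\bE}k_s(e)\tilde N(ds,de),\qquad y_\theta=\xi .
\end{equation}
With $I^{\alpha,t,x}$ the payoff \eqref{payoff} along $X^{\alpha,t,x}$, the value function is
\begin{equation}\label{value}
u(t,x):=\sup_{\alpha\in\mathcal A^t_t}\ \sup_{\tau_1\in\mathcal T^t_t}\ \inf_{\tau_2\in\mathcal T^t_t}\ \mathcal E^{\alpha,t,x}_{t,\tau_1\wedge\tau_2}\big[I^{\alpha,t,x}(\tau_1,\tau_2)\big].
\end{equation}

In our examples the driver has the form $f=Kz+f_0(a,x)$. Then
\begin{equation}\label{Q}
\mathcal E^{\alpha,0,x}_{0,\theta}[\xi]=\E^Q\Big[\xi+\int_0^\theta f_0(\alpha_s,X^{\alpha,0,x}_s)ds\Big],\qquad\frac{dQ}{dP}:=e^{KW_T-K^2T/2}.
\end{equation}
Under $Q$, the process $B_s:=W_s-Ks$ is a Brownian motion, and the compensator of $N$ is unchanged.

\section{Preliminary properties of the exponent $\Lambda$}\label{sec3}

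The function $\rho_R$ is nonincreasing in $R$, and $\rho$ has at most linear growth. Hence the first integral in \eqref{Lambda} increases strictly and continuously from $0$ to $\infty$ as $R$ runs over $[r,\infty)$. It follows that $R(T,r)$ is well defined, and that it is continuous and increasing in $r$. In particular $\Lambda(T,\cdot)$ is continuous.

It is convenient to use a logarithmic scale. The function
$$L(v):=e^v\rho(e^{-v}),\qquad v\in\R,$$
is positive, continuous and nondecreasing. Given $T$ and $r$, we set
\begin{equation}\label{notation}
R:=R(T,r),\quad v_r:=\log\frac1r,\quad v_R:=\log\frac1R,\quad\mu:=2L(v_R),\quad\ell:=\min(L,\mu).
\end{equation}
Then $\rho_R(x)=x\,\ell(\log(1/x))$, we have $\mu/2\le\ell\le\mu$ on $[v_R,\infty)$, and \eqref{Lambda} reads
\begin{equation}\label{logform}
T=\int_{v_R}^{v_r}\frac{2\,dv}{\ell(v)^2},\qquad\Lambda(T,r)=\int_{v_R}^{v_r}\frac{2\,dv}{\ell(v)}.
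\end{equation}
Let $H(v):=\int_v^{v_r}2\ell^{-2}$, and let $\bar v:[0,T]\to[v_R,v_r]$ be defined by $H(\bar v(t))=t$. Thus
\begin{equation}\label{path}
\bar v(0)=v_r,\qquad\bar v'=-\tfrac12\ell(\bar v)^2,\qquad\int_0^T\ell(\bar v(t))dt=\Lambda(T,r).
\end{equation}

For $m>0$, define
$$\psi_m(v):=\sup_{0<\lambda\le L(v)}\frac{(2\lambda-m)^+}{\lambda^2}.$$
The map $\lambda\mapsto(2\lambda-m)/\lambda^2$ increases on $(0,m]$ and decreases afterwards, so the supremum is attained at $\lambda=\min(L(v),m)$. Hence $\psi_m$ is continuous and nondecreasing, with values in $[0,1/m]$. It vanishes where $L\le m/2$, and it equals $1/m$ where $L\ge m$. It is nonincreasing in $m$. By definition,
\begin{equation}\label{young}
\lambda-\tfrac12\lambda^2\psi_m(v)\le\tfrac12m\qquad\text{for }0\le\lambda\le L(v).
\end{equation}
For $m=\mu$, the identities \eqref{logform} give
\begin{equation}\label{dual}
\frac{\mu T}2+\int_{-\infty}^{v_r}\psi_\mu=\int_{v_R}^{v_r}\Big(\frac{\mu}{\ell^2}+\frac{2\ell-\mu}{\ell^2}\Big)=\Lambda(T,r).
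\end{equation}

\begin{lemma}[A variational formula]\label{variational}
$\Lambda(T,r)$ is the maximum of $\int_0^T\lambda_tdt$ over the bounded measurable functions $\lambda$ such that
\begin{equation}\label{constraint}
0\le\lambda_t\le L\Big(v_r-\frac12\int_0^t\lambda_s^2ds\Big),\qquad0\le t\le T.
\end{equation}
Consequently, $\Lambda(T,\cdot)$ is nonincreasing, and $\Lambda(T',r)\ge\frac{T'}{T}\Lambda(T,r)$ for $0<T'\le T$.
\end{lemma}

\begin{proof}
Suppose that $\lambda$ satisfies \eqref{constraint}. Apply \eqref{young} with $m=\mu$ and $v=v_r-\frac12\int_0^t\lambda_s^2ds$, and integrate in $t$. By \eqref{dual} we get $\int_0^T\lambda_tdt\le\Lambda(T,r)$. By \eqref{path}, equality is attained by $\lambda_t=\ell(\bar v(t))$. The constraint \eqref{constraint} becomes weaker as $r$ decreases, which gives the monotonicity. The maximizer is nonincreasing in $t$, and its restriction to $[0,T']$ gives the last inequality.
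\end{proof}

\begin{proposition}[Size of the exponent]\label{asymp}
Let $v=\log(1/r)$. For $r\le1$,
\begin{equation}\label{crude}
\Lambda(T,r)\le\min\big(TL(v),\ \sqrt{2Tv}+T\rho(1)\big).
\end{equation}
As $r\to0$, the following assertions hold. Here $c>0$, and the conditions on $\rho$ are only required near $0$.
\begin{itemize}
\item[(i)] $\Lambda(T,r)\to\infty$ if and only if $\rho(r)/r\to\infty$.
\item[(ii)] If $\rho(r)=crv^p$ with $0<p<1/2$, then $\Lambda(T,r)\sim cTv^p$.
\item[(iii)] If $\rho(r)=cr\sqrt v$, then for all small $r$,
$$\frac{\Lambda(T,r)}{\sqrt v}=\begin{cases}\dfrac4c\big(1-e^{-c^2T/4}\big)&\text{if }c^2T\le4\log2,\\[3mm]
\sqrt{2T-(8\log2-4)/c^2}&\text{if }c^2T\ge4\log2.\end{cases}$$
\item[(iv)] If $\rho(r)/(r\sqrt v)\to\infty$, then $\Lambda(T,r)\sim\sqrt{2Tv}$.
\item[(v)] If $\rho(r)\ge crv$, and in particular if $\rho(r)=cr^\gamma$ with $1/2\le\gamma<1$, then $\Lambda(T,r)=\sqrt{2Tv}+O(1)$.
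\end{itemize}
\end{proposition}

\begin{proof}
Let $\lambda$ satisfy \eqref{constraint}. Then $\lambda\le L(v)$. The times $t$ such that $\int_0^t\lambda^2\le2v$ contribute at most $\sqrt{2Tv}$ to $\int\lambda$, by the Cauchy--Schwarz inequality. At the other times, $\lambda_t\le L(0)=\rho(1)$. This proves \eqref{crude}.

A constant $\lambda\ge0$ satisfies \eqref{constraint} as soon as $\lambda\le L(v-\lambda^2T/2)$, and then $\Lambda(T,r)\ge\lambda T$. If $L$ is unbounded, any fixed $\lambda$ qualifies for large $v$. With \eqref{crude}, this gives (i). For (ii), (iv) and (v), take respectively
$$\lambda=(1-\varepsilon)cv^p,\qquad\lambda=(1-\varepsilon)\sqrt{2v/T},\qquad\lambda=\sqrt{2v/T}-\frac{2}{cT}.$$
In the last case, $c(v-\lambda^2T/2)=2\sqrt{2v/T}-2/(cT)\ge\lambda$.

For (iii) we solve \eqref{logform} with $L=c\sqrt{\cdot}\,$. If $v\le4v_R$, it reads
$$c^2T=2\log(v/v_R),\qquad\Lambda=\frac4c(\sqrt v-\sqrt{v_R}).$$
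If $v\ge4v_R$, it reads
$$c^2T=4\log2+\frac{v}{2v_R}-2,\qquad\Lambda=\frac{v}{c\sqrt{v_R}}.$$
In both cases the solution $v_R$ is a fixed positive multiple of $v$. For large $v$ it therefore lies in the range where $L=c\sqrt{\cdot}\,$. Eliminating $v_R$ gives the result.
\end{proof}

\section{The modulus of continuity of the value function}\label{sec4}

\subsection{An upper bound}

We first construct a test function adapted to one horizon and one distance.

\begin{lemma}[A test function]\label{test}
Let $T,r>0$. There exist $\kappa\ge0$ and $w\in\mathcal C^2((0,\infty))$ such that, for all $z>0$ and $|q|\le\rho(z)$,
\begin{equation}\label{w1}
w(z)\ge z,\qquad0\le zw'(z)\le w(z),\qquad\tfrac12q^2w''(z)+K|q|w'(z)\le\kappa w(z),
\end{equation}
and
\begin{equation}\label{w2}
e^{\kappa T}w(r)\le e^{K(1+T+KT)/2}\,\omega_K(T,r).
\end{equation}
\end{lemma}

\begin{proof}
With the notation \eqref{notation}, let $m:=\max(\mu,K)$ and
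$$p(v):=\frac Km\int_v^{v+m}\psi_m .$$
The function $p$ is $\mathcal C^1$ and vanishes near $-\infty$. It satisfies $K\psi_m\le p\le K/m\le1$ and $0\le p'\le K/m^2$. Moreover $p'(v)=0$ if $L(v)\ge m$. Hence
\begin{equation}\label{pprime}
\lambda^2p'(v)\le K\qquad\text{for }0\le\lambda\le L(v).
\end{equation}
Set
$$w(z):=z\exp\Big(\int_{-\infty}^{\log(1/z)}p\Big),\qquad\kappa:=\frac{K(m+1)}2 .$$
With $p$ and $p'$ evaluated at $v=\log(1/z)$, we have
$$zw'=(1-p)w,\qquad z^2w''=\big(p'-p(1-p)\big)w.$$
This gives the first two properties in \eqref{w1}. Put $\lambda:=|q|/z$, so that $\lambda\le L(v)$. By \eqref{young} and \eqref{pprime},
$$\frac{\frac12q^2w''+K|q|w'}{w}=(1-p)\Big(K\lambda-\frac{\lambda^2p}2\Big)+\frac{\lambda^2p'}2\le\frac{Km}2+\frac K2=\kappa .$$
Finally, since $\psi_m\le\min(\psi_\mu,1/m)$,
$$\int_{-\infty}^{v_r}p=\frac Km\int_0^m\Big(\int_{-\infty}^{v_r+y}\psi_m\Big)dy\le K\int_{-\infty}^{v_r}\psi_\mu+\frac K2 .$$
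As $m\le\mu+K$, inequality \eqref{w2} follows from \eqref{dual}.
\end{proof}

\begin{theorem}[Upper bound]\label{upper}
For every problem of class $(\rho,K)$, all $t<T$ and all $x\ne x'$,
$$|u(t,x)-u(t,x')|\le C_*\,\omega_K(T-t,|x-x'|).$$
The constant $C_*$ depends only on $C$, $K$, $T$ and the norms of $\Psi$ in $L^1_\nu$ and $L^2_\nu$. In particular, $u$ is Lipschitz in $x$ if $f$ does not depend on $z$.
\end{theorem}

\begin{proof}
Fix $\alpha$, $\tau_1$, $\tau_2$, and set $\theta:=\tau_1\wedge\tau_2$ and $r:=|x-x'|$. Let $X$ and $X'$ be the state processes started from $x$ and $x'$, and let $D:=|X-X'|$. Let $(y,z,k)$ and $(y',z',k')$ be the solutions of \eqref{bsde} associated with the two payoffs. By \eqref{value} and by symmetry, it is enough to bound $y_t-y'_t$ from above.

\smallskip
\noindent{\bf Step 1: linearization.} We argue as in the comparison theorem of \cite{QS}. By Definition \ref{class}(iii), the difference of the two drivers along the solutions is at most
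$$CD_s+a_s(y_s-y'_s)+c_s(z_s-z'_s)+\langle\gamma_s,k_s-k'_s\rangle_\nu,$$
where $a,c,\gamma$ are predictable, $|a|\le C$, $|c|\le K$, $\gamma\ge-1$ and $|\gamma|\le\Psi$. Let $\Gamma$ be the solution of
$$d\Gamma_s=\Gamma_{s^-}\Big(a_sds+c_sdW_s+\int_{\bE}\gamma_s(e)\tilde N(ds,de)\Big),\qquad\Gamma_t=1 .$$
It is nonnegative and belongs to $\mathcal S^2$. Since $|y_\theta-y'_\theta|\le CD_\theta$, It\^o's formula for $\Gamma(y-y')$ gives
\begin{equation}\label{linear}
y_t-y'_t\le C\,\E\Big[\Gamma_\theta D_\theta+\int_t^T\Gamma_sD_s\,ds\Big].
\end{equation}

\noindent{\bf Step 2: a supermartingale.} Take $w$ and $\kappa$ from Lemma \ref{test}, for the horizon $T-t$ and the distance $r$. Let $\varepsilon>0$ and $U:=D+\varepsilon$. By Lemma \ref{sde},
$$dU_s=\pi_sds+q_sdW_s+\int_{\bE}j_s(e)N(ds,de),$$
with $|\pi_s|\le C(1+\|\Psi\|_{L^1_\nu})U_s$, $|q_s|\le\rho(U_s)$ and $|j_s(e)|\le C\Psi(e)U_{s^-}$. The function $w$ is $\mathcal C^2$ and Lipschitz on $[\varepsilon,\infty)$. Therefore $\Gamma w(U)$ is the sum of a local martingale and of the time integral of
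$$\Gamma\Big(aw(U)+(\pi+cq)w'(U)+\tfrac12q^2w''(U)+\int_{\bE}\big(w(U+j)-w(U)\big)(1+\gamma)\,d\nu\Big).$$
By \eqref{w1}, $w$ is nondecreasing and $w(z)/z$ is nonincreasing. Hence $w(U+j)-w(U)\le C\Psi w(U)$. Using \eqref{w1} again, we see that the last display is at most $(\kappa+C_1)\Gamma w(U)$, where $C_1$ depends only on $C$ and on the norms of $\Psi$.

Thus $e^{-(\kappa+C_1)(s-t)}\Gamma_sw(U_s)$ is a nonnegative local supermartingale, hence a supermartingale. Since $D\le w(U)$, we obtain for every $\theta'\in\mathcal T^t_t$
$$\E[\Gamma_{\theta'}D_{\theta'}]\le e^{(\kappa+C_1)(T-t)}w(r+\varepsilon).$$
Let $\varepsilon\to0$, and insert this bound in \eqref{linear}. The result follows from \eqref{w2}.
\end{proof}

\subsection{A matching lower bound}

The next lemma shows that $\rho_R$ is, up to a constant factor in the result, the worst volatility at distance $r$. Note that $\rho_R$ is concave, nondecreasing and Lipschitz. Set
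$$c_*:=\tfrac34\exp\big(-16K(2\sqrt T+KT)\big).$$

\begin{lemma}[Growth of the mean]\label{growth}
Let $T,r>0$ and $R=R(T,r)$. Let $\sigma_0:\R\to[0,\infty)$ be a Lipschitz function with $\sigma_0=0$ on $(-\infty,0]$, $\sigma_0=\rho_R$ on $[0,R]$, and $\sigma_0\le\rho_R$ on $[R,\infty)$. Let $B$ be a Brownian motion, and let $X$ solve
$$dX_t=\sigma_0(X_t)(dB_t+Kdt),\qquad X_0=x\in(0,r].$$
Then $\E[X_T]\ge c_*\,x\,e^{K\Lambda(T,r)}$.
\end{lemma}

\begin{proof}
We use the notation \eqref{notation}. The process $X$ stays positive. Put $S:=\log(1/X)$ and $\lambda:=\sigma_0(X)/X$. Then $0\le\lambda\le\ell(S)\le\mu$, and $\lambda=\ell(S)$ when $S\ge v_R$. Let $\hat P$ be the probability measure with density $\exp(\int_0^T\lambda\,dB-\frac12\int_0^T\lambda^2dt)$. Since $dX=\lambda X(dB+Kdt)$,
\begin{equation}\label{numeraire}
\E[X_T]=x\,\hat\E\Big[\exp\Big(K\int_0^T\lambda_tdt\Big)\Big].
\end{equation}
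Under $\hat P$, the process $\hat B:=B-\int\lambda\,dt$ is a Brownian motion, and
$$S_t=V_t-\int_0^t\lambda_sd\hat B_s-K\int_0^t\lambda_sds,\qquad\text{where}\quad V_t:=S_0-\frac12\int_0^t\lambda_s^2ds .$$
Let $d:=\mu(2\sqrt T+KT)$. By the maximal inequality for square integrable martingales, the event $\{\sup_{t\le T}|S_t-V_t|\le d\}$ has $\hat P$-probability at least $3/4$. We now work on this event.

We have $\lambda_t\le\ell(V_t+d)$, so that
$$\frac{d}{dt}H(V_t+d)=\frac{\lambda_t^2}{\ell(V_t+d)^2}\le1.$$
Also $H(V_0+d)\le0$, because $V_0\ge v_r$. As $H$ is decreasing, it follows that $V_t+d\ge\bar v(t)$, and hence that $S_t\ge\bar v(t)-2d$.

By \eqref{path}, $\bar v$ decreases at speed at least $\mu^2/8$. With $\eta:=16d/\mu^2$, we get
$$S_t\ge\bar v(t+\eta)\ge v_R\qquad\text{for }0\le t\le T-\eta.$$
For these times, $\lambda_t=\ell(S_t)\ge\ell(\bar v(t+\eta))$. By \eqref{path} and the bound $\ell\le\mu$,
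$$\int_0^T\lambda_tdt\ge\Lambda(T,r)-\mu\eta=\Lambda(T,r)-16(2\sqrt T+KT).$$
This also holds if $\eta\ge T$, since $\Lambda(T,r)\le\mu T$. We conclude by \eqref{numeraire}.
\end{proof}

\begin{theorem}[Lower bound]\label{lower}
Let $R_1:=R(T,1)$. Consider the problem with $\bA=[0,1]$, $b=\beta=0$, and
$$\sigma(x,a)=a\,\rho(x^+\wedge R_1),\quad f=Kz,\quad g(x)=x,\quad h_1=x-1,\quad h_2=x+1+KT\rho(R_1).$$
It is of class $(\rho,K)$, and its value function satisfies
$$u(0,r)-u(0,0)\ge c_*\,\omega_K(T,r)\qquad\text{for all }r\in(0,1].$$
\end{theorem}

\begin{proof}
Condition (i) of Definition \ref{class} follows from the subadditivity of $\rho$, and the other conditions are clear. Under the measure $Q$ of \eqref{Q}, the drift of the state process takes its values in $[0,K\rho(R_1)]$. Hence, for any control, the martingale $\E^Q[X_T\,|\,\mathcal F^0_t]$ stays between $h_1(t,X_t)$ and $h_2(t,X_t)$. By optional sampling, neither player gains by stopping before $T$, and
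$$u(0,x)=\sup_\alpha\E^Q[X^{\alpha,0,x}_T].$$
By uniqueness, $X^{\alpha,0,0}\equiv0$. Therefore $u(0,0)=0$.

Let $r\in(0,1]$, so that $R:=R(T,r)\le R_1$. Put $\sigma_0(x):=\rho_R(x^+\wedge R)$, and let $X$ be the strong solution of $dX=\sigma_0(X)dW$, $X_0=r$. The process $\alpha:=\sigma_0(X)/\rho(X\wedge R_1)$ is a control with values in $[0,1]$, and $X^{\alpha,0,r}=X$. It remains to apply Lemma \ref{growth} under $Q$.
\end{proof}

\section{The class of value functions}\label{sec5}

Theorem \ref{lower} exhibits the optimal modulus at one point. We now use controlled jumps, and the stopping right of player $B$, to prescribe the value function on a whole interval. Informally, $A$ announces a point on or below the graph of a given function $\varphi$, and is paid its ordinate. A jump then transfers the error on the abscissa to a region where Lemma \ref{growth} amplifies it into a penalty. This penalty makes it optimal to announce $(x,\varphi(x))$.

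The first lemma allows us to do this with a convex control set and with coefficients which are Lipschitz in the control.

\begin{lemma}[A parametrization below a graph]\label{whitney}
Let $\varphi:[0,1]\to\R$ be H\"older continuous of order $9/10$. There is a Lipschitz map $(\xi,\zeta):[0,1]^2\to[0,1]\times\R$ which satisfies $\zeta\le\varphi\circ\xi$ and whose image contains the graph of $\varphi$.
\end{lemma}

\begin{proof}
For a word $i$ of length $n\ge1$ in four letters, let $i^-$ be the word obtained by deleting its last letter. Starting from $I_\emptyset=[0,1]$, let the intervals $I_i$ be the four closed quarters of $I_{i^-}$. Starting from $S_\emptyset=[0,1]^2$, cut $S_{i^-}$ into four equal squares $S'_i$, and let $S_i$ be the closed square of side $3^{-n}$ concentric with $S'_i$. The function
$$\chi_i:=\big(1-4\cdot3^n\dist(\cdot,S_i)\big)^+$$
equals $1$ on $S_i$ and vanishes outside the interior of $S'_i$. Set $P_\emptyset:=(0,\min\varphi)$, $P_i:=(\min I_i,\ \min_{I_{i^-}}\varphi)$, and
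$$(\xi,\zeta):=P_\emptyset+\sum_{n\ge1}\ \sum_{|i|=n}\chi_i\,(P_i-P_{i^-}).$$
For fixed $n$, the sets $\{\chi_i>0\}$ are disjoint, and $|P_i-P_{i^-}|=O(4^{-9n/10})$. The inner sum thus has Lipschitz norm $O(3^n4^{-9n/10})$. Since $4^{9/10}>3$, the series defines a Lipschitz map.

Suppose that $a$ belongs to a square $S_i$ of each generation. The corresponding intervals $I_i$ shrink to a point $x$, and $(\xi,\zeta)(a)=\lim P_i=(x,\varphi(x))$. Every $x\in[0,1]$ is obtained in this way.

Otherwise, let $S_j$ be the last square which contains $a$. Then $(\xi,\zeta)(a)$ lies on a segment $[P_j,P_i]$ with $i^-=j$. Both endpoints belong to the convex set $I_j\times(-\infty,\min_{I_j}\varphi]$, which lies on or below the graph of $\varphi$.
\end{proof}

\begin{theorem}[Prescribing the value function]\label{universal}
Let $0\le K'<K$. Let $\varphi:[0,1]\to\R$ satisfy, for some constant $C_\varphi$,
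\begin{equation}\label{phi}
|\varphi(x)-\varphi(x')|\le C_\varphi\,\omega_{K'}(T,|x-x'|),\qquad x\ne x'.
\end{equation}
Then there is a problem of class $(\rho,K)$ such that $u(0,x)=\varphi(x)$ for all $x\in[0,1]$. One can take $\bA=[0,1]^2$, a finite measure $\nu$, an uncontrolled volatility, and a driver of the form $Kz+f_0(a,x)$.
\end{theorem}

\begin{proof}
If $\Lambda(T,\cdot)$ is bounded, then $\varphi$ is Lipschitz. In this case we take $b=\sigma=\beta=f_0=0$, a bounded Lipschitz extension $g$ of $\varphi$, and the barriers $\pm\|g\|_\infty$. By \eqref{crude}, we may therefore assume that $\rho(r)/r\to\infty$ as $r\to0$.

For drivers of the stated form, adding a constant to $g,h_1,h_2$ adds the same constant to $u$. Multiplying $g,h_1,h_2,f_0$ by a positive constant multiplies $u$ by that constant. We may thus assume that $\varphi\ge0$, and it is enough to obtain a positive multiple of $\varphi$.

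\smallskip
\noindent{\bf Step 1: the penalty.} Choose $\delta\in(0,T)$ such that $T':=T-\delta$ satisfies $K'T/T'<K$. The function $\Lambda(T',\cdot)$ is continuous and nonincreasing, and it tends to infinity at $0$. Hence there is a sequence $1=r_1>r_2>\dots$, tending to $0$, with
$$\Lambda(T',r_n)=\Lambda(T',1)+n-1.$$
Put $R_n:=R(T',r_n)$, so that $R_n\le R_1$ and $R_1>1$. Define
$$\sigma_n(y):=\rho_{R_n}\big(\min(y,2R_n-y)^+\big),\qquad y\in\R.$$
For $y\in[0,1]$, let $e_n(s,y)$ be the mean at time $s$ of the solution of
\begin{equation}\label{cell}
dY=\sigma_n(Y)(dB+Kds),\qquad Y_0=y,
\end{equation}
where $B$ is a Brownian motion. This solution stays in $[0,2R_1]$. The function $e_n$ is nonnegative and nondecreasing in $s$. Let $p_n:=6/(\pi^2n^2)$, so that $\sum p_n=1$, and set
$$\Pi(t,y):=\sum_{n\ge1}p_n\,n^{-2}\,e_n(T-t,y).$$

Let $t\le\delta$ and $r_{n+1}<y\le r_n$. Then $n\le1+\Lambda(T',y)$ and $\Lambda(T',r_n)\ge\Lambda(T',y)-1$. We keep only the $n$th term of the sum, and apply Lemma \ref{growth} with horizon $T'$. This gives
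$$\Pi(t,y)\ge c\,y\,\frac{e^{K\Lambda(T',y)}}{(1+\Lambda(T',y))^4}\ge c'\,y\,e^{(K'T/T')\Lambda(T',y)}\ge c'\,\omega_{K'}(T,y),$$
where $c,c'>0$ do not depend on $t$, $y$ or $n$. The last inequality comes from Lemma \ref{variational}. With $M:=C_\varphi/c'$, we obtain
\begin{equation}\label{penalty}
\varphi(x')-M\,\Pi(t,|x-x'|)\le\varphi(x)\qquad\text{for }t\le\delta\text{ and }x,x'\in[0,1].
\end{equation}

\noindent{\bf Step 2: the data.} By \eqref{crude} and \eqref{phi}, $\varphi$ is H\"older continuous of order $9/10$. Let $(\xi,\zeta)$ be given by Lemma \ref{whitney}. Define a bounded sequence by $x_1:=2$ and $x_{n+1}:=x_n+4R_1n^{-2}$. On $[x_n,x_{n+1}]$, set
$$\sigma(x):=n^{-2}\sigma_n\big(n^2(x-x_n)\big),\qquad g(x):=-M\min(x-x_n,\,x_{n+1}-x).$$
Outside these intervals, set $\sigma=g=0$. The function $g$ is bounded and $M$-Lipschitz.

Let us check that $\sigma$ has modulus $\rho$. The function $\sigma_n$ has modulus $\rho_{R_n}\le\rho$, and $n^{-2}\rho(n^2r)\le\rho(r)$. This settles the case of two points in the same interval. Moreover, $\sigma$ is nonnegative and vanishes at each $x_n$. For any other pair of points we therefore have
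$$|\sigma(x)-\sigma(x')|\le\max(\sigma(x),\sigma(x'))\le\rho(|x-x'|).$$

Let $\chi(x):=(1-\dist(x,[0,1]))^+$. We take $\bA=[0,1]^2$, $\nu=\sum_{n\ge1}p_n\delta_n$, and
\begin{gather*}
\beta(x,a,n):=\chi(x)\big(x_n+n^{-2}|x-\xi(a)|-x\big),\qquad b(x,a):=\sum_{n\ge1}p_n\beta(x,a,n),\\
f:=Kz+\chi(x)\zeta(a),\qquad h_1:=-\|g\|_\infty-T\|\zeta\|_\infty,\qquad h_2(t,x):=\|\varphi\|_\infty(\delta-t)^+ .
\end{gather*}
The functions $\beta(\cdot,\cdot,n)$ are bounded and Lipschitz, uniformly in $n$. Hence the problem is of class $(\rho,K)$, with $\Psi\equiv1$.

Fix $x\in[0,1]$ and a control $\alpha$. The drift $b$ cancels the compensator of the jumps. So the state remains at $x$ until the first jump time $J$ of $N$, where $J:=\infty$ if there is no jump. If the mark of this jump is $n$, the state moves to $x_n+n^{-2}y$, with $y=|x-\xi(\alpha_J)|$. From then on $\chi(X)=0$, and under $Q$ the process $n^2(X_{J+\cdot}-x_n)$ solves \eqref{cell}. In particular $g(X_T)=-M(X_T-x_n)$, and the conditional $Q$-expectation of $g(X_T)$ at time $J$ is $-Mn^{-2}e_n(T-J,y)$. The compensation formula yields
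\begin{equation}\label{compensation}
\E^Q\big[g(X_T){\bf 1}_{J\le\delta}\big]=-M\,\E^Q\int_0^{J\wedge\delta}\Pi\big(t,|x-\xi(\alpha_t)|\big)dt .
\end{equation}

\noindent{\bf Step 3: the value.} By \eqref{Q}, the criterion is the $Q$-expectation of
$$G(\tau_1,\tau_2):=I(\tau_1,\tau_2)+\int_0^{\tau_1\wedge\tau_2\wedge J}\zeta(\alpha_t)dt .$$
Our choice of $h_1$ ensures that $G(\tau_1,\tau_2)\le G(T,\tau_2)$ pathwise. We may thus take $\tau_1=T$.

Let $\alpha$ be arbitrary. Let player $B$ choose $\tau_2:=\delta$ on $\{J>\delta\}$, and $\tau_2:=T$ otherwise. Recall that $h_2(\delta,\cdot)=0$ and $\zeta\le\varphi\circ\xi$. By \eqref{compensation} and \eqref{penalty},
$$\E^Q[G(T,\tau_2)]=\E^Q\int_0^{J\wedge\delta}\Big(\zeta(\alpha_t)-M\,\Pi\big(t,|x-\xi(\alpha_t)|\big)\Big)dt\le\varphi(x)\,\E^Q[J\wedge\delta].$$

Conversely, let player $A$ use a constant control $a$ such that $(\xi,\zeta)(a)=(x,\varphi(x))$. The state can then only jump to one of the points $x_n$, where it stays. Hence $g(X_T)=0$, and for every $\tau_2$,
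$$G(T,\tau_2)=\|\varphi\|_\infty(\delta-\tau_2)^++\varphi(x)(\tau_2\wedge J)\ge\varphi(x)(J\wedge\delta).$$
We conclude that $u(0,x)=\varphi(x)\,\E^Q[J\wedge\delta]=(1-e^{-\delta})\varphi(x)$.
\end{proof}

If the size of $K$ is left free, we obtain an exact description.

\begin{corollary}[H\"older volatilities]\label{description}
Let $\rho(r)=r^\gamma$ with $1/2\le\gamma<1$, and let $\varphi:[0,1]\to\R$. The following assertions are equivalent.
\begin{itemize}
\item[(i)] For some $K$, there is a problem of class $(\rho,K)$ with $u(0,\cdot)=\varphi$ on $[0,1]$.
\item[(ii)] For some constant $c$, one has $|\varphi(x)-\varphi(x')|\le c\,r\exp\big(c\sqrt{\log(1/r)}\big)$ whenever $r=|x-x'|>0$.
\end{itemize}
\end{corollary}

\begin{proof}
Combine Theorems \ref{upper} and \ref{universal} with Proposition \ref{asymp}(v).
\end{proof}

\begin{corollary}[A dichotomy]\label{nowhere}
If $K=0$, or if $\rho(r)/r$ is bounded, then every problem of class $(\rho,K)$ has a value function which is Lipschitz in $x$. In all other cases, there is a problem of class $(\rho,K)$ for which $u(0,\cdot)$ has no finite derivative at any point of $[0,1]$.
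\end{corollary}

\begin{proof}
The first assertion follows from Theorem \ref{upper} and \eqref{crude}. In the other cases, let $K':=K/2>0$. By Proposition \ref{asymp}(i), there are positive integers $n_1<n_2<\dots$ with $\exp(K'\Lambda(T,2^{-n_k}))\ge k$. Consider the lacunary Takagi function
$$\varphi(x):=\sum_{k\ge1}2^{-n_k}\dist(2^{n_k}x,\mathbb Z).$$
If $2^{-n_{k+1}}<r\le2^{-n_k}$, its increments at distance $r$ are at most $(k+1)r\le2\omega_{K'}(T,r)$. If $r>2^{-n_1}$, they are at most $r$. Hence Theorem \ref{universal} applies.

To see that $\varphi$ is nowhere differentiable, we use the argument of \cite{Bi}. The slope of $\varphi$ across a dyadic interval of length $2^{-n}$ is a sum of $\#\{k:n_k<n\}$ terms equal to $\pm1$. Along dyadic intervals shrinking to a given point, these slopes are integers whose parity changes infinitely often. They cannot have a finite limit.
\end{proof}

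\section{Complementary results on dynamic programming}\label{sec6}

We finally check that the two main results of \cite[Section 4.2]{DQS} survive the loss of the Lipschitz estimate. For $\theta\in\mathcal T^t_t$, let $Y^{\alpha,t,x}_{t,\theta}[\xi]$ be the value of the generalized Dynkin game with fixed control $\alpha$, horizon $\theta$ and terminal reward $\xi$. By \cite{DQS2}, it is the initial value of the associated doubly reflected BSDE.

\begin{theorem}[Strong dynamic programming principle]\label{dpp}
For every problem of class $(\rho,K)$, the function $u$ is continuous on $[0,T]\times\R$. For all $(t,x)$ and all $\theta\in\mathcal T^t_t$,
\begin{equation}\label{eqdpp}
u(t,x)=\sup_{\alpha\in\mathcal A^t_t}Y^{\alpha,t,x}_{t,\theta}\big[u(\theta,X^{\alpha,t,x}_\theta)\big].
\end{equation}
\end{theorem}

\begin{proof}
For Lipschitz $\sigma$, these assertions are Corollary 4.8 and Theorem 4.9 of \cite{DQS}. Let $\sigma^n$ and $X^n$ be the approximations of Lemma \ref{sde}, and let $u^n$ be the corresponding value functions.

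By the $L^2$ stability estimate for BSDEs \cite{QS}, replacing $X$ by $X^n$ changes the criterion in \eqref{value} by at most a constant times $\|X^n-X\|_{\mathcal S^2}$. The constant does not depend on $\alpha,\tau_1,\tau_2$. By Lemma \ref{sde}, $u^n\to u$ locally uniformly. Hence $u$ is continuous.

Since $h_1\le u^n\le h_2$, the functions $u^n$ have uniformly linear growth. Together with the fourth moment bound of Lemma \ref{sde}, this shows that $u^n(\theta,X^n_\theta)\to u(\theta,X_\theta)$ in $L^2$, uniformly in $\alpha$. The same stability estimate allows us to pass to the limit in \eqref{eqdpp} written for $u^n$.
\end{proof}

\appendix
\section{Appendix}

The following lemma is the argument of \cite{YW}, written for controlled coefficients with jumps. Let $\sigma^n(\cdot,a)$ be the convolution of $\sigma(\cdot,a)$ with a smooth probability density supported in $[-1/n,1/n]$. Then $\sigma^n$ is Lipschitz, has modulus $\rho$ in $x$, and satisfies $\|\sigma^n-\sigma\|_\infty\le\rho(1/n)$. Let $X^n$ be the state process with volatility $\sigma^n$.

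\begin{lemma}[The state equation]\label{sde}
Consider a problem of class $(\rho,K)$, and let $\alpha\in\mathcal A^t_t$.
\begin{itemize}
\item[(i)] The state equation has a unique solution $X=X^{\alpha,t,x}$ in $\mathcal S^2$. The quantities $\E[\sup_s|X^n_s|^4]$ are bounded, and $X^n\to X$ in $\mathcal S^2$. Both properties hold uniformly in $t$, in $\alpha$, and in $x$ in bounded sets.
\item[(ii)] The process $D:=|X^{\alpha,t,x}-X^{\alpha,t,x'}|$ satisfies
$$dD_s=\pi_sds+q_sdW_s+\int_{\bE}j_s(e)N(ds,de),$$
where $|\pi_s|\le C(1+\|\Psi\|_{L^1_\nu})D_s$, $|q_s|\le\rho(D_s)$ and $|j_s(e)|\le C\Psi(e)D_{s^-}$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $\Psi\in L^1_\nu$, the equation can be written with $N$ in place of $\tilde N$ and with the drift $\bar b:=b-\int\beta\,d\nu$. This drift is $C(1+\|\Psi\|_{L^1_\nu})$-Lipschitz.

As $\int_0\rho^{-2}=\infty$, for each $i\ge1$ there is a continuous probability density $\vartheta_i$, compactly supported in $(0,1/i)$, with $\vartheta_i\le1/(i\rho^2)$. Let $\phi_i(z):=\int_0^{|z|}\int_0^y\vartheta_i(y')\,dy'\,dy$. Then $\phi_i$ is $\mathcal C^2$, and
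$$|z|-\tfrac1i\le\phi_i(z)\le|z|,\qquad|\phi'_i|\le1,\qquad\phi'_i\to\sgn,\qquad0\le\phi''_i(z)\rho(|z|)^2\le\tfrac1i .$$

Let $X$ and $X'$ be two solutions in $\mathcal S^2$. Apply It\^o's formula to $\phi_i(X-X')$, and let $i\to\infty$. The second order term is at most $T/(2i)$, and the other terms converge by dominated convergence. This gives (ii). Here $\pi$ and $q$ are the differences of the drifts $\bar b$ and of the volatilities, multiplied by $\sgn(X-X')$. Taking $x=x'$ and using Gronwall's lemma for $\E[D_s]$, we obtain uniqueness.

The coefficients $b$ and $\sigma^n$ have uniformly linear growth, and $\int(\beta^2+\beta^4)d\nu$ is bounded. This gives the fourth moment bound. It\^o's formula for $\phi_i(X^n-X^m)$ and Gronwall's lemma yield
$$\sup_s\E|X^n_s-X^m_s|\le C'\Big(\frac1i+\|\phi''_i\|_\infty\|\sigma^n-\sigma^m\|_\infty^2\Big),$$
where $C'$ depends only on $C$, $T$ and $\|\Psi\|_{L^1_\nu}$. Let $n,m\to\infty$, and then $i\to\infty$. The left-hand side tends to $0$. By interpolation with the fourth moments, so does $\sup_s\E|X^n_s-X^m_s|^2$.

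For each $\varepsilon>0$ we have $\rho(z)\le\rho(\varepsilon)(1+z/\varepsilon)$. Hence the coefficients, evaluated along $X^n$, form Cauchy sequences in $L^2$. By Doob's inequality, $(X^n)$ is a Cauchy sequence in $\mathcal S^2$, and its limit solves the state equation. All these estimates have the uniformity stated in (i).
\end{proof}

\end{document}
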